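# The Worth of Extra-Merge: Minimax Limits of Training-Free Extrapolation on Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Extra-Merge (Zhou et al., 2026) lowers the loss of a training run by a line search through merged checkpoints. Its analysis assumes a straight valley with quadratic walls. We ask how many training steps a training-free method can be guaranteed to replace under convexity instead. The setting is SGD with constant step size $\eta$ on a convex $(1/\eta)$-smooth loss of arbitrary dimension, stopped where the slope of the expected loss curve varies on a time scale of at least $T$ steps.

Without noise, the minimax answer is $\sqrt{2T/3}$ steps, up to an additive 7. One line search attains it, and the observed trajectory in the hard example is exactly rank-1. With Hessian eigengap $\mu\le 1/(2\eta)$ and noise-to-progress ratio $\rho$, the answer has order $\Psi=\sqrt{T/(1+\rho)}+\eta\mu T$, provided $1+\rho\le c\min\{T,\Psi^2\}$. A two-point version of Extra-Merge attains this order. Without an eigengap the proviso is sharp: for large $T$, the guarantee at a fixed stopping step **falls from order $T^{1/4}$ to exactly zero** as $\rho$ crosses order $\sqrt T$. The impossibility results cover every method that sees the whole trajectory, knows the loss on its affine hull, and makes a bounded number of loss evaluations elsewhere.

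## 1 Introduction

Averaging checkpoints is a cheap way to improve a pre-trained model. Zhou et al. (2026) observed that consecutive averages lie close to a line, which they call the Rank-1 Subspace. Their method, Extra-Merge, searches along this line and reaches a lower loss without computing another gradient.

Their theory shows that averaging suppresses oscillations and that PCA recovers the direction of the valley floor, or *river*. It takes the river to be straight and does not quantify the loss reduction. A real river can bend just beyond the last checkpoint. The loss curve, on the other hand, is usually regular, and convexity ties the bending of the path to the bending of that curve. This suggests a question:

<p align="center"><i>Given a regular loss curve, how many training steps is extrapolation guaranteed to replace, and can any training-free method guarantee more than a rank-1 search?</i></p>

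We study constant-step SGD on convex $(1/\eta)$-smooth losses. Here $T$ is the time scale of the loss curve, and it is proportional to the length of the run for a power law. We make three contributions.

- **A sharp square-root law.** Without noise, the best guarantee is $\sqrt{2T/3}+O(1)$ steps. On quadratics the same regularity gives order $T$. A perfectly straight observed trajectory does not improve the convex guarantee.
- **The effect of noise and of the eigengap.** For $\eta\mu\le1/2$, no method guarantees more than $O(1+\Psi)$ steps. Two-point Extra-Merge guarantees $\Omega(\Psi)$ when $1+\rho\le c\min\{T,\Psi^2\}$.
- **A noise threshold.** Without an eigengap and for large $T$, nothing can be guaranteed at a fixed stopping step once $\rho\ge30\sqrt T$. On average over stopping steps, the order $\sqrt{T/(1+\rho)}$ survives for $1+\rho\le cT$ and cannot be improved.

## 2 Related Works

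**Merging and Extrapolation.** Izmailov et al. (2018) and Kaddour (2022) developed checkpoint averaging for deep networks. Scieur et al. (2016) analyze extrapolation by perturbation from the quadratic case.

The closest result for general convex losses is due to Luner and Grimmer (2025). They show that a fixed extrapolation after $n$ gradient steps improves the worst-case objective bound as much as order $\sqrt{n/\log n}$ further steps. For the gradient norm at the standard step size, fixed extrapolation along the total displacement gains only a bounded number of steps (arXiv:2612.21818). These results compare two worst-case bounds, so they do not say that extrapolation improves a given run. Our guarantees compare each run with its own continuation, and they allow noise and an eigengap.

Shen and Li (2026) find minimax values for convex averages on quadratics. Wang et al. (2026) bound how accurately checkpoints determine a run with other step sizes. Like us, they alter the loss away from the recorded path.

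**Loss Geometry and Lower Bounds.** The river-valley picture is from Wen et al. (2024). Schaipp et al. (2025) give evidence that convex theory describes language-model loss curves. Barzilai et al. (2025) prove that the loss curve of gradient descent is convex at our step sizes.

Our tools include the proximal three-point inequality (see Güler, 1991), hard instances smoothed by infimal convolution (Guzmán and Nemirovski, 2015), and random rotations (Woodworth and Srebro, 2017).

## 3 Preliminaries

**Problem Setup.** From a fixed $\theta_0\in\mathbb R^d$, SGD iterates
$$\theta_{k+1}=\theta_k-\eta\big(\nabla\mathcal L(\theta_k)+\xi_{k+1}\big).$$

**Assumption 1 (Convex valley).** The loss $\mathcal L$ is convex, has bounded sublevel sets, and has a $(1/\eta)$-Lipschitz gradient. Almost everywhere, at most one Hessian eigenvalue is below $\mu$, where $\gamma:=\eta\mu\in[0,\frac12]$. The noise has mean zero given the past, and $\mathbb E|\xi_k|^2\le\sigma^2$.

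Taking $\gamma=0$ imposes no eigengap. The flat direction may vary from point to point.

**Assumption 2 (Slow loss curve).** Let $\delta_k=\mathbb E\mathcal L(\theta_k)-\mathbb E\mathcal L(\theta_{k+1})$, and let $t\ge T\ge4$ be integers. The run is *$T$-slow at $t$*, meaning that $a:=\delta_t>0$ and
$$|\delta_k-a|\le a\,|k-t|/T\qquad\text{for }|k-t|\le T .$$
Its *noise ratio* $\eta\sigma^2/a$ is at most $\rho$.

The condition includes the loss curve that further training would produce. A curve $A+Bk^{-\alpha}$ with $B,\alpha>0$ is $T$-slow at large $t$ with $T$ proportional to $t$. Our $T$ and $\rho$ differ from the symbols of Zhou et al.

**Post-hoc Methods.** A *post-hoc method* sees $\theta_0,\dots,\theta_t$ and the restriction of $\mathcal L$ to their affine hull. It may evaluate $\mathcal L$ at $q$ further adaptively chosen points, where $q$ is finite and independent of $d$. It may be randomized and may return any $\hat\theta\in\mathbb R^d$. Its *worth*, measured in training steps, is
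$$\mathcal W=\frac{\mathbb E\mathcal L(\theta_t)-\mathbb E\mathcal L(\hat\theta)}{a}.$$
Let $\mathcal W^*(T,\rho,\gamma)$ be the supremum over methods of the infimum of $\mathcal W$ over all instances, in all dimensions, that satisfy Assumptions 1 and 2. Our bounds on $\mathcal W^*$ hold for every $t\ge T$.

**Two-point Extra-Merge.** Put $\bar\theta_k=\frac1N\sum_{i=0}^{N-1}\theta_{k-i}$. The method $\mathrm{EM}(N,n)$ minimizes $\mathcal L$ on the line through $\bar\theta_{t-n}$ and $\bar\theta_t$. This is Extra-Merge with PCA window $K=2$, with two changes: the merged checkpoints need not be consecutive, and the line search is exact.

Throughout, $c$ and $C$ are positive absolute constants, and $\lesssim$ hides such a constant.

## 4 Main Findings

### 4.1 Warmup: Quadratic Losses

Consider noiseless descent with constant Hessian $H$, scaled so that $\eta=a=1$. Let $g=\nabla\mathcal L(\theta_{t-1})$. Then $|g|^2\ge1$ and
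$$1/T\ge\delta_{t-1}-\delta_t=g^\top H(2I-H)(I-H/2)g\ge\tfrac12g^\top Hg .$$
A line search from $\theta_{t-1}$ gains $|g|^4/(2g^\top Hg)\ge T/4$. Hence $\mathrm{EM}(1,1)$ is worth at least $T/4-2$ steps. Most of this gain can disappear when the loss is only convex.

### 4.2 The Square-Root Law

**Theorem 1 (Noiseless worth).** *Under Assumptions 1 and 2 with $\rho=\gamma=0$,*
$$\sqrt{2T/3}-7\;\le\;\mathcal W^*(T,0,0)\;\le\;\sqrt{2T/3}+\tfrac32 .$$
*The method $\mathrm{EM}(1,1)$ achieves the left side. The right side holds even among runs whose iterates $\theta_0,\dots,\theta_t$ are equally spaced on a line.*

The proof is in Appendix A.2. In the hard example, every family of merged checkpoints has 100% of its variance on the first principal component. Its projections and interpolation profiles are monotone. These diagnostics therefore cannot certify a larger gain.

For gradient descent, slowness holds at most steps automatically.

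**Proposition 1.** *Under Assumption 1 with $\sigma=0$, let $t_1<t_2$ and $\delta_{t_2}>0$. The run fails to be $T$-slow at no more than $4T\log(\delta_{t_1}/\delta_{t_2})$ of the steps in $[t_1+T,\,t_2-T]$.*

## 5 Extra-Merge with Noise and an Eigengap

### 5.1 Theoretical Insight

A short extrapolation window gives a noisy direction, while a long window may contain a bend. An eigengap limits the size of that bend. The resulting scale is
$$\Psi=\sqrt{\frac{T}{1+\rho}}+\gamma T .$$

**Theorem 2 (Minimax worth).** *Under Assumptions 1 and 2:*

*(a) $\mathcal W^*(T,\rho,\gamma)\le C(1+\Psi)$.*

*(b) If $1+\rho\le c\min\{T,\Psi^2\}$, then $\mathrm{EM}(N,n)$ has worth at least $c\Psi$, for $N$ and $n$ depending only on $(T,\rho,\gamma)$. In this range $\mathcal W^*$ has order $\Psi$.*

The proofs are in Appendices A.3 and A.4. The condition in (b) holds for every $\gamma$ when $1+\rho\le\sqrt{cT}$, and it is equivalent to this when $\gamma=0$. At that boundary the worth is still at least of order $T^{1/4}$. A constant factor more noise can remove all of it.

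**Theorem 3 (Collapse).** *For all sufficiently large $T$ and all $\rho\ge30\sqrt T$, we have $\mathcal W^*(T,\rho,0)=0$.*

The proof is in Appendix A.5. In that example training is still making steady progress, yet $\theta_t$ minimizes the loss over the affine hull of the entire run.

The examples so far are designed for one stopping step. The next theorem shows that the square-root ceiling can hold throughout a run, whereas the collapse cannot persist when $1+\rho\le cT$.

**Theorem 4 (Typical stopping steps).** *Let $\gamma=0$.*

*(a) For every post-hoc method, every $T\ge4$ and every $\rho\ge0$, there is a single instance that satisfies Assumptions 1 and 2 at all $t\in[T,2T]$ and on which the worth at each such $t$ is at most $C\sqrt{T/(1+\rho)}$.*

*(b) Suppose Assumptions 1 and 2 hold at $t$ with $1+\rho\le cT$. Let $n=\lceil\sqrt{(1+\rho)T}\rceil$. On average over $k\in[t,t+n)$, minimizing on the line through $\theta_{t-n}$ and $\theta_k$ lowers $\mathbb E\mathcal L(\theta_k)$ by at least $c\,a\sqrt{T/(1+\rho)}$.*

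The proof is in Appendix A.6.

**Implications for Hyperparameters.** In the range of Theorem 2(b), the following choices give the optimal worst-case order.

- **Span $n$.** Take order $\sqrt{(1+\rho)T}$ when the first term of $\Psi$ dominates, and order $T$ otherwise.
- **Merging window $N$.** Take a small multiple of $\Psi$, so that the lag from averaging stays below the gain.
- **PCA window $K$.** Two points suffice. More checkpoints, more components and nonlinear post-processing improve the guarantee by at most a constant factor.

## 6 Conclusion and Future Works

On smooth convex losses with a slow loss curve, a rank-1 search is minimax optimal up to an additive constant in the noiseless case. It is optimal up to a constant factor in the range of Theorem 2(b). For $\gamma=0$, Theorems 2 and 3 determine the order of $\mathcal W^*$ at every noise level outside a constant-factor window around $\sqrt T$.

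We have not determined $\mathcal W^*$ for $\gamma>0$ outside the range of Theorem 2(b). Our hard losses have discontinuous Hessians, and their noise is independent across steps but not identically distributed. Smoother Hessians or Gaussian noise may allow larger gains. Nonconvex losses, decaying step sizes and adaptive optimizers are not covered.

## Impact Statement

This work is theoretical. It bounds worst-case guarantees and does not dispute the gains measured on particular language models.

## Appendix A: Proofs

### A.1 Problem Setting

**Notation.** Replace $\mathcal L$ by $f=\eta\mathcal L$ and $\xi$ by $\eta\xi$. The step size and smoothness become 1, the eigengap becomes $\gamma$, and the noise ratio becomes $\sigma^2/a$. The rescaling $f(x)\mapsto f(\lambda x)/\lambda^2$ preserves these quantities and the worth. When proving guarantees, we therefore take $a=1$ and $\sigma^2=\rho$.

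Write $F_k=\mathbb Ef(\theta_k)$, $g_k=\nabla f(\theta_k)$ and $p_k=\theta_k-g_k$, so that $\theta_{k+1}=p_k-\xi_{k+1}$. Let $\|X\|=(\mathbb E|X|^2)^{1/2}$, and let $\mathbb E_j$ condition on the run up to $\theta_j$. Convexity and smoothness give
$$\delta_k\le\|g_k\|^2\le2\delta_k+\sigma^2.\tag{1}$$

**Moreau envelopes.** A function $f$ is convex and 1-smooth if and only if
$$f(x)=\min_y\{\varphi(y)+\tfrac12|x-y|^2\}$$
for a proper closed convex $\varphi$ (Bauschke and Combettes, 2017, Theorem 18.15). The minimizer at $x=\theta_k$ is $p_k$, and it is characterized by $\theta_k-p_k\in\partial\varphi(p_k)$. Consequently, for all $y$,
$$f(\theta_k)=\varphi(p_k)+\tfrac12|g_k|^2,\qquad |p_k-y|^2\le|\theta_k-y|^2-2\big(f(\theta_k)-\varphi(y)\big).\tag{2}$$

We specify examples through $\varphi$. The indicator $\iota\{\cdot\}$ is $0$ on a set and $+\infty$ off it. Two facts will be used.

**(F1) Hidden walls.** Add to $\varphi$ the indicator of a closed convex set that contains every possible $p_k$ up to a given step. This does not decrease $f$ anywhere, and it changes neither $\theta_k$ nor $f(\theta_k)$ up to that step. We add a large ball in this way to each example, so that the sublevel sets are bounded.

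**(F2) Eigengap.** Let $\nu=\gamma/(1-\gamma)\le2\gamma$. If $s$ is a scalar and $\varphi(s,y)-\frac\nu2|y|^2$ is convex, then $f(s,y)-\frac\gamma2|y|^2$ is convex, so $f$ has eigengap $\gamma$. This follows by partial minimization from
$$\tfrac\nu2|y'|^2+\tfrac12|y-y'|^2=\tfrac\gamma2|y|^2+\tfrac{1+\nu}2|y'-(1-\gamma)y|^2 .$$

The next lemma reduces every impossibility result to a bound on the affine hull $V$ of $\theta_0,\dots,\theta_t$.

**Lemma 1.** *Fix an instance, a post-hoc method, finitely many stopping steps and $\epsilon>0$. There is a higher-dimensional instance with the same loss curve, noise bound and eigengap bound such that, at each of these steps, the method's expected loss is at least $\mathbb E\min_Vf-\epsilon$.*

*Proof.* Let the instance live in $\mathbb R^m$, with $\theta_0=0$ and $\min f=0$. For a uniformly random linear isometry $O:\mathbb R^m\to\mathbb R^d$, set
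$$f_O(x)=f(O^\top x)+\tfrac12|x-OO^\top x|^2$$
and use the noise $O\xi_k$. The iterates are $O\theta_k$.

Fix a stopping step. Condition on the noise, the method's random seed and $O|_V$. Then $O|_{V^\perp}=UJ$, where $J$ is a fixed isometry into $(OV)^\perp$ and $U$ is Haar distributed on the orthogonal group of $(OV)^\perp$.

Project the queries and the output onto $(OV)^\perp$. Apply Gram–Schmidt, padding if necessary, to obtain $u_1,\dots,u_{q+1}$. The first $i$ answers are determined by $U^\top u_1,\dots,U^\top u_i$. Given these vectors, $U^\top u_{i+1}$ is uniform among the unit vectors orthogonal to them. Hence $\zeta=\sum_i|O^\top u_i|^2$ has conditional mean at most $(q+1)m/(d-m)$.

Let $x^*$ minimize $f$ on $V$, so $\nabla f(x^*)\perp V$. Let $z$ be the $V^\perp$-component of $O^\top\hat\theta$. If $\zeta\le\frac12$, then
$$f_O(\hat\theta)\ge f(x^*)+\langle\nabla f(x^*),z\rangle+\tfrac12(\zeta^{-1}-1)|z|^2\ge(1-2\zeta)f(x^*),$$
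using $|\nabla f(x^*)|^2\le2f(x^*)$. The final bound is trivial if $\zeta>\frac12$.

The nonnegative errors $2\zeta f(x^*)$, summed over the stopping steps, have mean tending to zero as $d\to\infty$. Some fixed $O$ therefore suffices. ∎

### A.2 Theorem 1: The Sharp Constant

**Lemma 2.** *Without noise, $|g_{k+1}|^2\le\delta_k\le|g_k|^2$, and for $j\le m$,*
$$\sum_{k=j}^m|g_j-g_k|^2\le\sum_{k=j}^m\big(|g_j|^2-|g_k|^2\big).\tag{3}$$

*Proof.* Since $g_k\in\partial\varphi(\theta_{k+1})$, we have $\varphi(\theta_k)-\varphi(\theta_{k+1})\ge|g_k|^2$. Thus
$$\sum_{k=j+1}^m|g_k|^2\le\varphi(\theta_{j+1})-\varphi(\theta_{m+1})\le\sum_{k=j+1}^m\langle g_j,g_k\rangle,$$
which rearranges to (3). The case $m=j+1$ shows that $|g_k|$ is nonincreasing. By (2),
$$\delta_k=\varphi(\theta_{k+1})-\varphi(\theta_{k+2})+\tfrac12(|g_k|^2-|g_{k+1}|^2)\ge|g_{k+1}|^2 .$$
The upper bound on $\delta_k$ is (1). ∎

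**The guarantee.** The claim is trivial for $T\le73$, so assume $T>73$. Put
$$m=\lfloor\sqrt{3T/2}\rfloor,\qquad h=m-2,\qquad G_r=g_{t-1+r},\qquad b_r=(r+1)/T.$$
Lemma 2 and slowness give $|G_0|^2-|G_r|^2\le\delta_{t-2}-\delta_{t-1+r}\le b_r$ for $1\le r\le T$.

By (3), the partial sums of $|G_r-G_0|^2$ are bounded by those of $b_r$. The weights $b_r^{-1/2}$ decrease, so summation by parts gives
$$\sum_{r=1}^h|G_r-G_0|^2\,b_r^{-1/2}\le\sum_{r=1}^hb_r^{1/2}.$$
The point $x=\theta_t-hG_0$ lies on the search line. It equals $\theta_{t+h}+e$, where $e=\sum_{r=1}^h(G_r-G_0)$. By Cauchy–Schwarz,
$$|e|\le\sum_{r=1}^hb_r^{1/2}\le\frac{2m^{3/2}}{3\sqrt T}.$$

Let $j=h+1$, so that $G_j=\nabla f(\theta_{t+h})$. By (3), the two sums
$$\sum_{r=j}^{2j-1}|G_0-G_r|^2\qquad\text{and}\qquad\sum_{r=j}^{2j-1}|G_j-G_r|^2$$
are each at most $\sum_{r=1}^{2j-1}b_r\le2jm/T$. Hence $|G_j-G_0|\le2\sqrt{2m/T}$. Also $\langle G_0,e\rangle\le0$, because $|G_r|\le|G_0|$. Together these give $\langle G_j,e\rangle\le2m^2/T$.

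Slowness gives $f(\theta_t)-f(\theta_{t+h})\ge h-h^2/(2T)$. By smoothness at $\theta_{t+h}$,
$$f(\theta_t)-f(x)\ge m-2-\frac{5m^2}{2T}-\frac{2m^3}{9T}\ge\sqrt{2T/3}-7 .$$

**The hard example.** We allow an eigengap here for later use. Let $w$ be convex and $C^1$, zero on $(-\infty,0]$ and strictly increasing on $[0,\infty)$. Set
$$\varphi(s,z)=-s+\tfrac\nu2z^2+\iota\{z\ge w(s)\},\qquad\theta_0=(-t-2,\,0).$$
The run moves along the $s$-axis at unit speed until $\theta_{t+2}=0$. So $\delta_k=1$ for $k\le t$, and $f(\theta_t)=\frac32$.

Later iterates have $s\ge0$, because $\varphi$ decreases along the run. They lie on the graph of $w$, because the unconstrained update $(s+1,\,z/(1+\nu))$ is infeasible. Steps have length at most 1, so $\theta_{t+r+2}$ has abscissa $s\le r$. The component of $g_{t+r+1}\in\partial\varphi(\theta_{t+r+2})$ tangent to the graph gives
$$1\ge\delta_{t+r}\ge|g_{t+r+1}|^2\ge\frac{(1-\nu ww')^2}{1+w'^2}\ge1-2\nu ww'-w'^2,$$
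with $w$ and $w'$ evaluated at $s$. The run is therefore $T$-slow at $t$ whenever
$$2\nu w(s)w'(s)+w'(s)^2\le s/T\qquad\text{for all }s\ge0.\tag{4}$$

The hull $V$ is the $s$-axis. On it, the envelope formula gives $f\ge\min_s\{-s+\frac12w(s)^2\}$. Thus
$$f(\theta_t)-\min_Vf\le\tfrac32+\max_s\{s-\tfrac12w(s)^2\}.\tag{5}$$
Take $\nu=0$ and $w(s)=\frac23s_+^{3/2}/\sqrt T$. Then (4) holds and the maximum in (5) is $\sqrt{2T/3}$. Lemma 1 completes the proof. ∎

**Proof of Proposition 1.** By Lemma 2, $\delta_k$ is nonincreasing. If slowness fails at $t$, then some $k\in[t_1,t_2]$ satisfies $|\log(\delta_k/\delta_t)|>|k-t|/(2T)$.

Consider the failures that have such a $k>t$. Choose the smallest, remove the interval $[t,k)$, and repeat. The removed intervals are disjoint, cover these failures, and have total length at most $2T\log(\delta_{t_1}/\delta_{t_2})$. The same argument from the right handles $k<t$. ∎

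### A.3 Theorem 2(a): A Bend Concealed by Noise

**The case $\rho<1$.** Use the noiseless example above with $w'(s)^2=\min\{s_+,1/\nu\}/(3T)$. Since $w\le sw'$, condition (4) holds. Since $w\ge\frac23sw'$, the function in (5) is negative for $s>\max\{\sqrt{14T},\,14\nu T\}$. By (F2) and Lemma 1, $\mathcal W^*\lesssim\sqrt T+\gamma T\lesssim\Psi$.

**The case $\rho\ge1$.** Increasing $\gamma$ shrinks the class of instances. We may therefore replace $\gamma$ by $\max\{\gamma,(\rho T)^{-1/2},2/T\}$ and prove $\mathcal W^*\le180\gamma T$.

Set
$$n=\lceil1/\gamma\rceil\le T,\quad t_0=t-n,\quad\beta=\tfrac1{20},\quad\sin^2\psi=\frac\beta{\gamma T},\quad\sigma^2=\frac\beta{\gamma^2T},$$
with $\psi\in(0,\pi/2)$. Define
$$\varphi(s,z,u)=-s+\tfrac\nu2(z^2+|u|^2)+\iota\{z\ge s\tan\psi\},\qquad\theta_0=(-t_0,0,0).$$
For $t_0<k\le t+T+1$, let $\xi_k=\pm\sigma e_k$ with independent fair signs, where $e_k$ is the direction of the coordinate $u_k$. Other steps are noiseless. The construction is even in each $u_k$, so we describe the realization with $u\ge0$.

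*The run.* The planar part reaches the origin at step $t_0$. For $k\ge t_0$, its step from $k$ to $k+1$ is $d_k\,(\cos\psi,\sin\psi)$, where
$$d_k=\kappa^{k-t_0+1}\cos\psi,\qquad\kappa=(1+\nu\sin^2\psi)^{-1}.$$
The noise part obeys $u(k)=(1-\gamma)u(k-1)+\sigma e_k$ and contributes $\frac\gamma2|u|^2$ to $f$. Therefore, for $k\ge t_0$,
$$\delta_k=\tfrac{1+\kappa}2d_k^2-\tfrac{\gamma\sigma^2}2(1-\gamma)^{2(k-t_0)} .$$
Consecutive values differ by at most $2\nu\sin^2\psi+\gamma^2\sigma^2\le5\beta/T$. For $k\le t_0$, this formula and Lemma 2 give
$$0\le1-\delta_k\le(1+3\nu)\sin^2\psi+\gamma\sigma^2/2\le5\beta n/T .$$
Hence $a\ge\frac12$ and $|\delta_k-a|\le|k-t|/(2T)$. Also $\sigma^2/a\le\rho$, so Assumption 2 holds.

*A vector orthogonal to the past.* For $t_0<k\le t$, define
$$c_k=d_td_{k-1}\in[\tfrac12,1],\qquad\Gamma_k=\frac1\sigma\Big(c_k+\gamma\sum_{t_0<j<k}c_j\Big),\qquad A_k=\Gamma_k-\gamma u_k(t).$$
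Set the other entries of $\Gamma$ and $A$ to zero. Since $\gamma\sigma^2\le\frac12$, we have $0\le A_k\le2/\sigma$. Induction gives $\langle\Gamma,u(k)-u(k-1)\rangle=c_k$.

Let $\mathbf n=(\sin\psi,-\cos\psi)$ be the outward normal of the half-plane. Put
$$\tilde A=(d_t\cot\psi\;\mathbf n,\;A),\qquad G=g_t+\tilde A.$$
The $s$-component of $G$ is zero, so $G$ is orthogonal to the first $t_0$ increments. For $t_0<k\le t$, its inner product with $\theta_k-\theta_{k-1}$ is $-c_k+c_k=0$.

*The wall.* The sequence $\langle A,u(k)\rangle$ is zero up to $t_0$. It then has increments at least $c_k-\gamma\sigma^2\ge0$ up to $t$, and it decays afterwards. The $u$-part of $p_k$ is $(1-\gamma)u(k)$. By (F1), we may add to $\varphi$ the constraint
$$\sum_kA_k|u_k|\le(1-\gamma)\langle A,u(t)\rangle .$$
This set does not depend on the noise signs, and (F2) still applies.

Both constraints are active at $p_t$, so $G\in\partial\varphi(p_t)$. The envelope formula and (2) give
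$$f(x)\ge\varphi(p_t)+\langle G,x-p_t\rangle-\tfrac12|G|^2=f(\theta_t)+\langle G,x-\theta_t\rangle-\tfrac12|\tilde A|^2 .$$
The last inner product vanishes on $V$. The worth on $V$ is therefore at most
$$|\tilde A|^2\le\sin^{-2}\psi+4n/\sigma^2\le180\gamma T .$$
Lemma 1 completes the proof. ∎

### A.4 Theorem 2(b): Extra-Merge Attains the Bound

We first show that a nearly linear loss curve keeps the path near a line. We then convert this into a loss reduction.

**Lemma 3.** *Suppose $|\delta_k-1|\le\epsilon$ for $j\le k\le j+n$. Let $v=(\mathbb E_jp_{j+n}-p_j)/n$. Then $\|v\|^2\le1+\epsilon+\rho/n$, and for $0\le i\le n$,*
$$\|p_{j+i}-p_j\|^2\le(1+\epsilon)i^2+\rho i,\qquad\|p_{j+i}-p_j-iv\|^2\le4\epsilon i^2+2\rho i .$$

*Proof.* By (1) and (2), $\mathbb E\varphi(p_k)\le M_k:=(F_k+F_{k+1})/2$. For $y=p_j+hv$ with $0\le h\le n$, Jensen's inequality gives $\mathbb E\varphi(y)\le M_j-(1-\epsilon)h$.

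For $1\le l\le n$, we have $F_{j+l}\ge M_j-(1+\epsilon)(l-\frac12)$. Since $y$ is known at time $j$, we also have $\|\theta_{j+l}-y\|^2\le\|p_{j+l-1}-y\|^2+\rho$. Summing (2) over $l=1,\dots,i$ yields
$$\|p_{j+i}-y\|^2\le h^2\|v\|^2+\rho i+(1+\epsilon)i^2-2(1-\epsilon)ih .$$
The case $h=0$ gives the first displayed bound. With $i=n$ and Jensen's inequality, it also bounds $\|v\|$. The case $h=i$ gives the second bound. ∎

Recall that $\theta_k=p_{k-1}-\xi_k$ and $g_k=\theta_k-\theta_{k+1}-\xi_{k+1}$. For indices within $T/2$ of $t$, Lemma 3 with $\epsilon=1$ gives
$$\|\theta_{j+i}-\theta_j\|\lesssim i+\sqrt{\rho i},\qquad\Big\|\frac1i\sum_{k=j}^{j+i-1}g_k\Big\|\lesssim1+\sqrt{\rho/i}.\tag{6}$$

Let $N\le n\le T/4$, and put
$$X=\bar\theta_{t-n},\qquad Y=\bar\theta_t,\qquad Z=\bar\theta_{t+n},\qquad E=Z-2Y+X.$$
The vector $E$ is an average of $N$ second differences. Applying Lemma 3 to each, with horizon $2n$ and $\epsilon=2n/T$, gives
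$$\|E\|^2\lesssim n^3/T+\rho n.\tag{7}$$

Let $\mathcal E$ be the affine hull of $X$ and $Y$. Let $\bar f$ and $\bar g$ be the averages of $f(\theta_k)$ and $g_k$ over $t-N<k\le t$. Put $D=\bar f-\min_{\mathcal E}f\ge0$.

**Lemma 4.** *For every $y$,*
$$\bar f-f(y)\le D+\big(|\bar g|+\sqrt{2D}\big)\operatorname{dist}(y,\mathcal E).$$

*Proof.* Let $x^*$ minimize $f$ on $\mathcal E$. Its gradient $G$ is orthogonal to $\mathcal E$. Average the standard inequality
$$f(\theta_k)\ge f(x^*)+\langle G,\theta_k-x^*\rangle+\tfrac12|g_k-G|^2$$
over the merging window. The linear term vanishes because $Y\in\mathcal E$, so $|\bar g-G|^2\le2D$. Finally, convexity gives $f(x^*)-f(y)\le|G|\operatorname{dist}(y,\mathcal E)$. ∎

Take $N=\lceil c_1\Psi\rceil$, with $c_1$ a small constant. We will choose $n\gtrsim\Psi$ and a random point $y$ such that
$$\mathbb Ef(y)\le\mathbb E\bar f-n/2,\qquad\|\operatorname{dist}(y,\mathcal E)\|^2\lesssim n^2/\Psi,\tag{8}$$
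with implied constants independent of $c_1$. In both cases below, Jensen's inequality and slowness give $\mathbb Ef(Z)\le\mathbb E\bar f-3n/4$.

**Case 1: $\gamma T\le\sqrt{T/(1+\rho)}$.** Take $n=\lceil\sqrt{(1+\rho)T}\rceil$ and $y=Z$. Then $N\le n\le T/4$ for small $c_1$ and $c$. Since $2Y-X\in\mathcal E$, estimate (7) gives (8).

**Case 2: $\gamma T>\sqrt{T/(1+\rho)}$.** Take $n=\lfloor c_0T\rfloor$, with $c_0$ small, and let $\ell=\lceil1+\rho\rceil$. Define
$$B(x)=f(x)-\frac1\ell\sum_{k=t}^{t+\ell-1}\big(f(\theta_k)+\langle g_k,x-\theta_k\rangle\big)\ge0 .$$
The subtracted affine function has a slope $\tilde g$ with $\|\tilde g\|\lesssim1$, by (6). Summing
$$\|\theta_{k+1}-\theta_t\|^2\le\|\theta_k-\theta_t\|^2+2\,\mathbb E\langle g_k,\theta_t-\theta_k\rangle+\|g_k\|^2+\rho$$
and using (1) shows that the average of $\mathbb E\langle g_k,\theta_t-\theta_k\rangle$ over $t\le k<t+\ell$ is at least $-(2+\rho)$. With (6), this gives $\mathbb EB(\theta_j)\lesssim|j-t|+\ell$. By convexity,
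$$\mathbb EB(Y)\lesssim N+\ell,\qquad\mathbb E\big[B(X)+B(Y)+B(Z)\big]\lesssim n .$$

Set $y=Z$ if $|E|\le|Y-X|$, and $y=Y$ otherwise. In the latter event $|Z-Y|\le2|E|$. So in both events
$$f(y)\le f(Z)+B(Y)+2|\tilde g|\,|E| .$$
The last two terms have mean $\lesssim N+\ell+n\sqrt{c_0+\rho/n}$. This is at most $n/4$ if we choose $c_0$ small and then $c_1$ and $c$ small. The first half of (8) follows.

For the second half, the eigengap implies that the Hessian of $B$ has trace at least $\gamma$ on each two-dimensional subspace, almost everywhere. Mollification preserves this inequality. Hence the mean of $B$ on any circle of radius $r$ exceeds its value at the center by at least $\gamma r^2/4$. Apply this to the incircle of the triangle $XYZ$. Since $B$ is convex and nonnegative, the inradius $r$ satisfies
$$\gamma r^2/4\le B(X)+B(Y)+B(Z).$$
When $|E|\le|Y-X|$, the perimeter is at most $6|Y-X|$, so $\operatorname{dist}(Z,\mathcal E)\le6r$. Otherwise $y\in\mathcal E$. Thus $\|\operatorname{dist}(y,\mathcal E)\|^2\lesssim n/\gamma\lesssim n^2/\Psi$.

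**Conclusion.** Take expectations in Lemma 4 and use (6) and (8):
$$\frac n2\le\mathbb ED+\frac{Cn}{\sqrt\Psi}\Big(1+\sqrt{\rho/N}+\sqrt{\mathbb ED}\Big).$$
Since $1+\rho\le c\Psi^2$, the first two terms in the parentheses contribute at most $n/4$ once $c$ is small in terms of $c_1$. As $n\gtrsim\Psi$, it follows that $\mathbb ED\ge c_2\Psi$, with $c_2$ independent of $c_1$. The worth is
$$\mathbb ED-(\mathbb E\bar f-F_t)\ge c_2\Psi-2(N-1)\ge c_2\Psi/2,$$
provided $c_1\le c_2/4$. ∎

### A.5 Theorem 3: Noise Can Remove the Entire Gain

The noise will press the run into a wall until the gradient is orthogonal to the whole past. One extra noisy coordinate keeps the loss curve regular.

**Parameters.** Set
$$M=\lceil5T^{1/4}\rceil,\qquad n=\lfloor M^3/4\rfloor,\qquad t_1=t-M,\qquad t_0=t_1-n.$$
For large $T$, we have $t_0\ge0$ and $M\ge16$. Define
$$h_k=\frac1M\quad(t_0<k\le t_1),\qquad h_{t_1+i}=\frac iM\quad(1\le i\le M),\qquad h_*=\Big(M-\sum_kh_k^2\Big)^{1/2}.$$
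Then $M/4\le h_*^2\le M$. Choose $\psi\in(0,1]$ with $\psi+1/\psi=h_*$, so that $1/M\le\psi^2\le16/M$.

With $\Lambda=h_*z+\sum_kh_k|u_k|$, let
$$\varphi(s,z,u,b)=\max\{-s,\,-(1+\psi^2)s-\psi z\}+\iota\{\Lambda\le n\}+\iota\{b=0\}.$$
Start from $(s,z)=-t_0(1+\psi^2,\psi)$ and $u=0$. For $t_0<k\le t$, step $k$ has noise $\pm M$ in the coordinate $u_k$. By symmetry we describe the realization with $u\ge0$. The coordinate $b$ is decoupled and is specified below.

**The run.** The pair $(s,z)$ moves with velocity $(1+\psi^2,\psi)$ until it reaches the origin at step $t_0$. It then moves with velocity $(1,0)$, and each noise increment raises $\Lambda$ by 1. Thus $\Lambda(\theta_k)=s_k$ for all $k\le t_1$, and $\Lambda(p_{t_1})=n$.

For $1\le i\le M$, let $H_i$ have entry $h_*$ in $z$, entries $h_k$ in $u_k$ for $k\le t_1+i$, and zeros elsewhere. Since $h_k\le1$, we have $|H_i|^2\ge i$, with equality at $i=M$. So $\lambda_i=i/|H_i|^2$ satisfies $\lambda_i\le1$ and $\lambda_M=1$.

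We claim that $\Lambda(\theta_{t_1+i})=n+i$, and that $p_{t_1+i}$ is obtained by adding 1 to $s$ and subtracting $\lambda_iH_i$ from $(z,u)$. We check the subgradient condition by induction.

- The total subtracted from any $u_k$ is at most $Mh_k\le M$, so $u$ stays nonnegative.
- The new point therefore has $\Lambda=n$, and $H_i$ is normal to the constraint there.
- The first piece of the maximum stays active, because $\psi^2s+\psi z\ge\psi^2n-M\psi h_*\ge M^2/5-2M\ge0$.

For $i<M$, the next noise increment raises $\Lambda$ by $i+1$, which closes the induction. From $\theta_{t+1}$ on, $(z,u)$ is constant and $s$ advances at unit speed.

**The loss curve.** Put $r_{t_1+i}=i\lambda_i\le M$ for $1\le i\le M$, and $r_k=0$ otherwise. By (2), the wall adds $r_k/2$ to $f(\theta_k)$.

The coordinate $b$ adds $b^2/2$ to $f$ and is reset to zero by each gradient step. Start it at $\sqrt M$ and give it noise $\pm\sqrt{M-r_k}$ at step $k$. The two additions then sum to $M/2$ at every step.

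Hence $\delta_k=1$ for $k\ge t_0$. For $k<t_0$,
$$0\le\delta_k-1\le4\psi^2\le64/M\le n/T\le|k-t|/T .$$
The run is $T$-slow at $t$ with $a=1$. Its noise variance is at most $M^2+M\le30\sqrt T$ for large $T$.

**No gain.** At step $t$ we have $b=0$, so $g_t=(-1,H_M,0)$. For every $k\le t$,
$$\langle g_t,\theta_k\rangle=-s_k+\Lambda(\theta_k)=0 .$$
Thus $\theta_t$ minimizes $f$ on $V$, and Lemma 1 gives $\mathcal W^*\le0$. Returning $\theta_t$ gives $\mathcal W^*\ge0$. ∎

### A.6 Theorem 4: Typical Stopping Steps

**Part (a).** Let $J=3T+1$ and $\sigma^2=\rho T$. Define
$$\varphi(x,u)=\sum_{j=1}^J\big(x_j+\iota\{x_j\ge0\}+\iota\{|u_j|\le\sigma\}\big).$$
Start from $x_j=j$ and $u=0$. For $k\le J$, let the noise at step $k$ be $\pm\sigma$ in $u_k$.

The coordinate $x_j$ contributes $x_j-\frac12+\frac12(1-x_j)_+^2$ to $f$, and $u_j$ contributes $\frac12(|u_j|-\sigma)_+^2$. Hence $x_j(k)=(j-k)_+$ and $\delta_k=J-k-\frac12$ for $k<J$. Assumption 2 holds at every $t\in[T,2T]$, with $a\ge T$.

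Write a point of $V$ as $\hat\theta=\theta_t+\sum_{k=1}^t\beta_k(\theta_k-\theta_{k-1})$. Put $S_j=\sum_{k\le j}\beta_k$, $h=S_t$ and $m=J-t\le3T$. For $j>t$ we have $\hat x_j=j-t-h$. For $j\le t$ we have $\hat x_j=-S_j$ and $|\hat u_j|=\sigma|1+\beta_j|$. Therefore
$$f(\theta_t)-f(\hat\theta)\le mh-\frac12\sum_{i=0}^{m-1}(h-i)_+^2-\frac12\sum_{j=1}^t\big((S_j)_+^2+\sigma^2(\beta_j)_+^2\big).$$

With $R=\lceil\sqrt T\rceil$, the first sum is at least $R(h-R)_+^2$. So the gain is at most $mR+m^2/(2R)\lesssim T^{3/2}$.

The second sum is at least $\sigma h_+^2$, because
$$(S_j)_+^2+\sigma^2(\beta_j)_+^2\ge2\sigma(S_j)_+(\beta_j)_+\ge\sigma\big((S_j)_+^2-(S_{j-1})_+^2\big).$$
So for $\rho>0$ the gain is also at most $m^2/(2\sigma)\lesssim T^{3/2}/\sqrt\rho$. Divide the smaller of the two bounds by $a$ and apply Lemma 1.

**Part (b).** Apply Lemma 3 with $j=t-n-1$, horizon $3n$ and $\epsilon=2n/T$. Put
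$$y=p_j+3nv=\mathbb E_j\theta_{t+2n},$$
so that $\mathbb Ef(y)\le F_{t+2n}$. For $k\in[t,t+n]$, let $i=k-t+n$ and $r_k=\theta_k-p_j-iv$. Then $\|v\|\lesssim1$ and $\|r_k\|^2\lesssim(1+\rho)n$.

Fix $\alpha\in(0,\frac12]$ and let $\beta=\alpha i/(3n)\ge\alpha/3$. Consider the point
$$x_k=\theta_k+(\alpha-\beta)(\theta_k-\theta_{t-n})=\theta_k+\beta(y-\theta_k)+e_k,$$
where $e_k=\alpha r_k+(\alpha-\beta)\xi_{t-n}$. It is the midpoint of $\theta_k+2\beta(y-\theta_k)$ and $\theta_k+2e_k$. Convexity and smoothness give
$$f(x_k)\le f(\theta_k)-\beta\big(f(\theta_k)-f(y)\big)+\langle g_k,e_k\rangle+|e_k|^2 .$$
Using $F_k-F_{t+2n}\ge n/2$ and (1),
$$F_k-\mathbb Ef(x_k)\ge\frac{\alpha n}6-\alpha\,\mathbb E\langle g_k,r_k\rangle-C\alpha(1+\rho)-C\alpha^2(1+\rho)n .$$

Since $r_{k+1}=r_k-(g_k+v)-\xi_{k+1}$,
$$2\,\mathbb E\langle g_k+v,r_k\rangle\le\|r_k\|^2-\|r_{k+1}\|^2+C(1+\rho).$$
This telescopes. The average of $\mathbb E\langle g_k,r_k\rangle$ over $k\in[t,t+n)$ is therefore $\lesssim1+\rho+\sqrt{(1+\rho)n}$.

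Since $(1+\rho)/n\le\sqrt c$, the average gain is at least $\alpha n/12-C\alpha^2(1+\rho)n$ for small $c$. Taking $\alpha$ to be a small multiple of $1/(1+\rho)$ gives a gain of order at least $n/(1+\rho)\ge\sqrt{T/(1+\rho)}$. ∎
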